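# A SHORT PROOF OF ROOT-$n$ CONSISTENCY FOR NEAREST NEIGHBOR INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

Hsing (1999) showed that nearest neighbor inverse regression estimates the effective dimension reduction space with rate $n^{-1/2}$, whatever the dimension of the response. This paper gives a short, self-contained proof by centering the estimator at its conditional mean given the responses. Hsing's standing assumptions are kept: a continuous response, a root-$n$ consistent standardization and an inverse regression curve that spans the standardized space. His smoothness condition is removed, and four moments of the predictor suffice in place of $4+\varepsilon$.

*AMS subject classification.* Primary 62G05.

*Key words and phrases.* Conditioning, dimension reduction, nearest neighbor graph, sliced inverse regression.

## 1. Introduction.

A regression on many predictors becomes tractable if the response depends on only a few linear combinations of them. Sliced inverse regression (SIR), due to Li (1991), finds these combinations by grouping observations with similar responses. Hsing (1999) proposed pairing each response with its nearest neighbor, which needs no choice of slices and applies to vector responses. His main theorem is that the resulting estimate is root-$n$ consistent. Our purpose is to give a simple proof of that theorem.

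Let $(\mathbf X,\mathbf Y),(\mathbf X_1,\mathbf Y_1),(\mathbf X_2,\mathbf Y_2),\dots$ be iid in $\mathbb R^{d_{\mathbf x}}\times\mathbb R^{d_{\mathbf y}}$. Suppose that $\mathbf Y$ has a continuous distribution (no atoms), and that $\mathbf X$ has mean $\boldsymbol\mu$ and nonsingular variance $\boldsymbol\Sigma^{1/2}(\boldsymbol\Sigma^{1/2})'$. Put

$$\tilde{\mathbf X}=\boldsymbol\Sigma^{-1/2}(\mathbf X-\boldsymbol\mu),\qquad \boldsymbol\nu(\mathbf y)=E(\tilde{\mathbf X}\mid\mathbf Y=\mathbf y),\qquad \boldsymbol\Lambda=E[\boldsymbol\nu(\mathbf Y)\boldsymbol\nu(\mathbf Y)'],$$

and define $\tilde{\mathbf X}_i$ likewise. The target is the effective dimension reduction (e.d.r.) space $\mathscr E$, of dimension $K\ge1$, whose standardized version is $\tilde{\mathscr E}=\boldsymbol\Sigma^{1/2}(\mathscr E)$. Write $\mathscr C(\cdot)$ for column space. Of Hsing's three model assumptions we need only the last:

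(SIRc) $\tilde{\mathscr E}=\mathscr C(\boldsymbol\Lambda)$.

Fix any norm $\rho$ on $\mathbb R^{d_{\mathbf y}}$. For $n\ge2$ and $i\le n$, let $i*$ be the index $j\le n$, $j\ne i$, that minimizes $\rho(\mathbf Y_i-\mathbf Y_j)$. Ties may be broken by any measurable rule based on the responses. Let $\hat{\boldsymbol\Sigma}_n^{-1/2}$ be any estimate satisfying $\hat{\boldsymbol\Sigma}_n^{-1/2}-\boldsymbol\Sigma^{-1/2}=O_P(n^{-1/2})$, let $\bar{\mathbf X}_n$ be the sample mean, and set

$$\hat{\mathbf X}_i=\hat{\boldsymbol\Sigma}_n^{-1/2}(\mathbf X_i-\bar{\mathbf X}_n),\qquad \boldsymbol\Lambda_n=(2n)^{-1}\sum_{i=1}^n\big(\hat{\mathbf X}_i\hat{\mathbf X}_{i*}'+\hat{\mathbf X}_{i*}\hat{\mathbf X}_i'\big).$$

The $K$ leading eigenvectors of $\boldsymbol\Lambda_n$ span the estimate of $\tilde{\mathscr E}$. The assumptions made so far are in force throughout.

The difficulty is that the bias of $\boldsymbol\Lambda_n$ need not be $O(n^{-1/2})$. Hsing's key observation is that, under the true standardization, the expected matrix has its columns in $\tilde{\mathscr E}$, so the bias does not move the space. He then has to bound the variance about that expectation. This takes a six-term expansion over nearest neighbor configurations, with a delicate cancellation in the last term. We know of no other published proof of the theorem. A more modern route to such a variance bound is the inequality of Efron and Stein (1981); see Devroye, Györfi, Lugosi and Walk (2018) and Deb, Ghosal and Sen (2020) for related statistics. That route requires tracking how the graph changes when an observation is resampled.

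The point of this paper is that this variance is not needed. The *conditional* mean given the responses also has its columns in $\tilde{\mathscr E}$. Its fluctuations, which contain all the randomness of the graph, are therefore as harmless as the bias, and we need no rate for them. What remains is a sum over a fixed graph of bounded degree, whose variance is bounded by counting.

The individual tools are not new. Conditioning on the responses was used for two-slice SIR by Hsing and Carroll (1992). Closest to our variance step is Chatterjee, Niu and Bhattacharya (2026), who study essentially the trace of $\boldsymbol\Lambda_n$ and use a conditional dependency graph under the null hypothesis of a constant conditional mean. Lemma 3 is a classical degree bound [cf. Stone (1977) and Bickel and Breiman (1983)], proved by the volume argument of Hadwiger (1957). Lemma 4 follows Cover and Hart (1967) and Stone (1977). The eigenspace step is an elementary case of the argument of Davis and Kahan (1970). Everything needed from these sources is proved below.

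Section 2 states the results, and Sections 3 and 4 contain the proofs. Hsing's unconditional variance bound and central limit theorem (his Theorems 2 and 3) are neither used nor reproved.

## 2. Main results.

For vectors and matrices, $|\cdot|$ is the Euclidean (Frobenius) norm. For a symmetric matrix $\mathbf A$, let $\lambda_K(\mathbf A)$ be its $K$th largest eigenvalue, and let $\mathscr H_K(\mathbf A)$ be the span of orthonormal eigenvectors belonging to its $K$ largest eigenvalues. With $\boldsymbol\pi$ denoting orthogonal projection, Hsing's distance between subspaces is

$$\Delta(\mathscr S_1,\mathscr S_2)=\sup_{\mathbf a\in\mathscr S_1,\,|\mathbf a|=1}|\mathbf a-\boldsymbol\pi_{\mathscr S_2}(\mathbf a)|+\sup_{\mathbf b\in\mathscr S_2,\,|\mathbf b|=1}|\mathbf b-\boldsymbol\pi_{\mathscr S_1}(\mathbf b)|. \tag{1}$$

**THEOREM 1.** *Under the assumptions of Section 1, if $E|\mathbf X|^4<\infty$, then*

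$$\Delta\big(\mathscr H_K(\boldsymbol\Lambda_n),\tilde{\mathscr E}\big)=O_P(n^{-1/2})\quad\text{and}\quad\Delta\big(\hat{\boldsymbol\Sigma}_n^{-1/2}[\mathscr H_K(\boldsymbol\Lambda_n)],\mathscr E\big)=O_P(n^{-1/2}).$$

This contains Theorem 1 of Hsing (1999), which assumes in addition that $E|\mathbf X|^{4+\varepsilon}<\infty$ for some $\varepsilon>0$ and that

$$\lim_{\delta\to0}E\Big[\sup_{|\mathbf Y-\mathbf y|<\delta}|\boldsymbol\nu(\mathbf Y)-\boldsymbol\nu(\mathbf y)|^2\Big]=0.$$

The latter is a real restriction. It fails when $\mathbf X$ is standard normal and $\mathbf Y$ is the arctangent of its first coordinate, because $|\boldsymbol\nu(y)|=|\tan y|$ is unbounded near $\pi/2$.

The proof of Theorem 1, given in Section 3, compares $\boldsymbol\Lambda_n$ with

$$\tilde{\boldsymbol\Lambda}_n=(2n)^{-1}\sum_{i=1}^n\big(\tilde{\mathbf X}_i\tilde{\mathbf X}_{i*}'+\tilde{\mathbf X}_{i*}\tilde{\mathbf X}_i'\big)\quad\text{and}\quad\mathbf M_n=(2n)^{-1}\sum_{i=1}^n\big(\boldsymbol\nu_i\boldsymbol\nu_{i*}'+\boldsymbol\nu_{i*}\boldsymbol\nu_i'\big),$$

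where $\boldsymbol\nu_i=\boldsymbol\nu(\mathbf Y_i)$. The rate comes from the following inequality, proved in Section 4. From now on, $D=3^{d_{\mathbf y}}$.

**THEOREM 2.** *Under the assumptions of Theorem 1, for all $n\ge2$,*

$$E|\tilde{\boldsymbol\Lambda}_n-\mathbf M_n|^2\le D^2E|\tilde{\mathbf X}|^4/n.$$

## 3. The rate of the e.d.r. space estimate.

We begin with the geometry.

**LEMMA 3.** *Almost surely, each index $j$ belongs to $\{i,i*\}$ for at most $D$ values of $i$.*

PROOF. The responses are almost surely distinct. For each $i$ with $i*=j$, write $\mathbf Y_i-\mathbf Y_j=r_i\mathbf e_i$ with $r_i>0$ and $\rho(\mathbf e_i)=1$. Let $i\neq k$ be two such indices, with $r_i\le r_k$. Since $\mathbf Y_j$ is a nearest neighbor of $\mathbf Y_k$,

$$r_k\le\rho(\mathbf Y_k-\mathbf Y_i)=\rho(r_k\mathbf e_k-r_i\mathbf e_i)\le(r_k-r_i)+r_i\,\rho(\mathbf e_k-\mathbf e_i),$$

so $\rho(\mathbf e_k-\mathbf e_i)\ge1$. The open $\rho$-balls of radius $1/2$ about the $\mathbf e_i$ and about $\mathbf 0$ are thus disjoint, and they lie in a ball of radius $3/2$. Comparing volumes, at most $D-1$ indices have $i*=j$. The only other value to count is $i=j$. □

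For arrays $u=(\mathbf u_i)_{i\le n}$ and $v=(\mathbf v_i)_{i\le n}$ of vectors in $\mathbb R^{d_{\mathbf x}}$, write

$$u_*=(\mathbf u_{i*})_{i\le n},\qquad\|u\|^2=n^{-1}\sum_i|\mathbf u_i|^2,\qquad[u,v]=(2n)^{-1}\sum_i(\mathbf u_i\mathbf v_i'+\mathbf v_i\mathbf u_i').$$

The Cauchy–Schwarz inequality and Lemma 3 give, respectively,

$$|[u,v]|\le\|u\|\,\|v\|\qquad\text{and}\qquad\|u_*\|\le D^{1/2}\|u\|. \tag{2}$$

With $\hat X=(\hat{\mathbf X}_i)$, $\tilde X=(\tilde{\mathbf X}_i)$ and $\nu=(\boldsymbol\nu_i)$, we have $\boldsymbol\Lambda_n=[\hat X,\hat X_*]$, $\tilde{\boldsymbol\Lambda}_n=[\tilde X,\tilde X_*]$ and $\mathbf M_n=[\nu,\nu_*]$.

**LEMMA 4.** *$\mathbf M_n\to\boldsymbol\Lambda$ in probability.*

PROOF. Since $E|\boldsymbol\nu(\mathbf Y)|^2\le E|\tilde{\mathbf X}|^2<\infty$, the law of large numbers gives $[\nu,\nu]\to\boldsymbol\Lambda$ and $\|\nu\|=O_P(1)$. By (2), $|\mathbf M_n-[\nu,\nu]|\le\|\nu\|\,\|\nu_*-\nu\|$, so it is enough to show that $E\|\nu_*-\nu\|\to0$.

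Bounded Lipschitz functions are dense in $L^2$ of the law of $\mathbf Y$. Given $\varepsilon>0$, choose such a function $\mathbf h$ with $E|\boldsymbol\nu(\mathbf Y)-\mathbf h(\mathbf Y)|^2\le\varepsilon^2$, and let $h=(\mathbf h(\mathbf Y_i))$. By the triangle inequality and (2),

$$E\|\nu_*-\nu\|\le(1+D^{1/2})E\|\nu-h\|+E\|h_*-h\|\le(1+D^{1/2})\varepsilon+E\|h_*-h\|.$$

The distances $\rho(\mathbf Y_i-\mathbf Y_{i*})$ all have the law of $R_n=\min_{2\le j\le n}\rho(\mathbf Y_1-\mathbf Y_j)$. Hence $E\|h_*-h\|^2\le C_{\mathbf h}E\min(1,R_n^2)$ for a constant $C_{\mathbf h}$. Almost surely $\mathbf Y_1$ lies in the support of $\mathbf Y$, so every ball about it eventually contains another response. Thus $R_n\to0$ almost surely, and $E\|h_*-h\|\to0$ by bounded convergence. Now let $\varepsilon\to0$. □

PROOF OF THEOREM 1. If $\mathbf v\perp\tilde{\mathscr E}$, then $E(\mathbf v'\boldsymbol\nu(\mathbf Y))^2=\mathbf v'\boldsymbol\Lambda\mathbf v=0$ by (SIRc). So almost surely every $\boldsymbol\nu_i$ lies in $\tilde{\mathscr E}$, and

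$$\mathscr C(\mathbf M_n)\subset\tilde{\mathscr E}. \tag{3}$$

Next, the identity

$$\hat{\mathbf X}_i-\tilde{\mathbf X}_i=(\hat{\boldsymbol\Sigma}_n^{-1/2}-\boldsymbol\Sigma^{-1/2})(\mathbf X_i-\boldsymbol\mu)-\hat{\boldsymbol\Sigma}_n^{-1/2}(\bar{\mathbf X}_n-\boldsymbol\mu)$$

shows that $\|\hat X-\tilde X\|=O_P(n^{-1/2})$. Also $\|\tilde X\|=O_P(1)$. By bilinearity and (2),

$$|\boldsymbol\Lambda_n-\tilde{\boldsymbol\Lambda}_n|\le D^{1/2}\|\hat X-\tilde X\|\big(\|\hat X\|+\|\tilde X\|\big)=O_P(n^{-1/2}).$$

Together with Theorem 2, this yields

$$\boldsymbol\Lambda_n-\mathbf M_n=O_P(n^{-1/2}). \tag{4}$$

By Lemma 4, $\boldsymbol\Lambda_n\to\boldsymbol\Lambda$ and hence $\lambda_K(\boldsymbol\Lambda_n)\to\lambda_K(\boldsymbol\Lambda)$ in probability. The limit is positive because $\boldsymbol\Lambda$ is nonnegative definite of rank $K$.

To treat both assertions at once, let $(\mathbf B_n,\mathbf B)$ be either $(\mathbf I,\mathbf I)$ or $(\hat{\boldsymbol\Sigma}_n^{-1/2},\boldsymbol\Sigma^{-1/2})$. Put $\mathscr S_1=\mathbf B_n[\mathscr H_K(\boldsymbol\Lambda_n)]$ and $\mathscr S_2=\mathbf B(\tilde{\mathscr E})$. We work on the event that $\lambda_K(\boldsymbol\Lambda_n)>0$ and $\mathbf B_n$ is invertible, whose probability tends to 1.

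On $\mathscr H_K(\boldsymbol\Lambda_n)$, the matrix $\boldsymbol\Lambda_n$ acts with eigenvalues at least $\lambda_K(\boldsymbol\Lambda_n)$. Every unit vector $\mathbf a\in\mathscr S_1$ can therefore be written as

$$\mathbf a=\mathbf B_n\boldsymbol\Lambda_n\mathbf w\qquad\text{with}\quad|\mathbf w|\le c_n:=|\mathbf B_n^{-1}|/\lambda_K(\boldsymbol\Lambda_n)=O_P(1).$$

By (3), $\mathbf B\mathbf M_n\mathbf w\in\mathscr S_2$, so

$$|\mathbf a-\boldsymbol\pi_{\mathscr S_2}(\mathbf a)|\le|\mathbf a-\mathbf B\mathbf M_n\mathbf w|\le c_n\big|(\mathbf B_n-\mathbf B)\boldsymbol\Lambda_n+\mathbf B(\boldsymbol\Lambda_n-\mathbf M_n)\big|.$$

The right side does not depend on $\mathbf a$, and it is $O_P(n^{-1/2})$ by (4). This bounds the first supremum in (1).

The second supremum equals the first, since both spaces have dimension $K$. Indeed, let the columns of $\mathbf U$ and $\mathbf V$ be orthonormal bases of $\mathscr S_1$ and $\mathscr S_2$. The squared suprema are $1-\min_{|\mathbf x|=1}|\mathbf V'\mathbf U\mathbf x|^2$ and $1-\min_{|\mathbf x|=1}|\mathbf U'\mathbf V\mathbf x|^2$, and a square matrix has the same singular values as its transpose. □

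## 4. The conditional variance.

PROOF OF THEOREM 2. Let $E_Y$ denote expectation given $\mathbf Y_1,\dots,\mathbf Y_n$. Under this conditioning the indices $i*$ are constants, and the $\tilde{\mathbf X}_i$ are independent with means $\boldsymbol\nu_i$. The matrix $\tilde{\boldsymbol\Lambda}_n-\mathbf M_n$ is the symmetric part of $n^{-1}\sum_i\boldsymbol\xi_i$, where

$$\boldsymbol\xi_i=\tilde{\mathbf X}_i\tilde{\mathbf X}_{i*}'-\boldsymbol\nu_i\boldsymbol\nu_{i*}'.$$

Since $i*\ne i$, we have $E_Y\boldsymbol\xi_i=\mathbf 0$, and consequently

$$E_Y|\boldsymbol\xi_i|^2\le E_Y\big(|\tilde{\mathbf X}_i|^2|\tilde{\mathbf X}_{i*}|^2\big)\le\tfrac12E_Y\big(|\tilde{\mathbf X}_i|^4+|\tilde{\mathbf X}_{i*}|^4\big).$$

Summing over $i$ and applying Lemma 3,

$$\sum_iE_Y|\boldsymbol\xi_i|^2\le\frac D2\sum_iE_Y|\tilde{\mathbf X}_i|^4. \tag{5}$$

Write $i\sim k$ if $\{i,i*\}$ and $\{k,k*\}$ intersect, which includes $i=k$. Otherwise $\boldsymbol\xi_i$ and $\boldsymbol\xi_k$ are conditionally independent, and $E_Y\operatorname{tr}(\boldsymbol\xi_i'\boldsymbol\xi_k)=0$. By Lemma 3, each $i$ has $i\sim k$ for at most $2D$ values of $k$. Hence

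$$E_Y\Big|\sum_i\boldsymbol\xi_i\Big|^2=\sum_{i\sim k}E_Y\operatorname{tr}(\boldsymbol\xi_i'\boldsymbol\xi_k)\le\sum_{i\sim k}\tfrac12E_Y\big(|\boldsymbol\xi_i|^2+|\boldsymbol\xi_k|^2\big)\le2D\sum_iE_Y|\boldsymbol\xi_i|^2.$$

Insert (5), take expectations and divide by $n^2$. Since taking the symmetric part does not increase the norm, the theorem follows. □

## REFERENCES

BICKEL, P. J. and BREIMAN, L. (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Ann. Probab.* **11** 185–214.

CHATTERJEE, A., NIU, Z. and BHATTACHARYA, B. B. (2026). Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. Preprint, arXiv:2607.04692.

COVER, T. M. and HART, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13** 21–27.

DAVIS, C. and KAHAN, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7** 1–46.

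DEB, N., GHOSAL, P. and SEN, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. Preprint, arXiv:2010.01768.

DEVROYE, L., GYÖRFI, L., LUGOSI, G. and WALK, H. (2018). A nearest neighbor estimate of the residual variance. *Electron. J. Statist.* **12** 1752–1778.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

HADWIGER, H. (1957). Über Treffanzahlen bei translationsgleichen Eikörpern. *Arch. Math.* **8** 212–213.

HSING, T. (1999). Nearest neighbor inverse regression. *Ann. Statist.* **27** 697–731.

HSING, T. and CARROLL, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20** 1040–1061.

LI, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Amer. Statist. Assoc.* **86** 316–342.

STONE, C. J. (1977). Consistent nonparametric regression (with discussion). *Ann. Statist.* **5** 595–645.
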